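# Adversarial Robustness and Logarithmic-Size Explanations in Correlated Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adversarial training with $\ell_\infty$-bounded perturbations is observed to produce models with concise explanations. We prove that robustness itself forces this, for every architecture and for Gaussian features with arbitrary correlations. If a model on $d$ standardized features is Lipschitz in the $\ell_\infty$-norm, then its predictions are determined, up to any fixed mean-square error, by $O(\log d)$ features read one at a time. These features are found by sampling from the model's gradient attributions, and the order $\log d$ is optimal. Consequently, the adversarial loss of any bounded model can be nearly matched on natural data by a predictor that reads $O(\log d)$ features per example. It is essential that the features depend on the example. If one set of $m$ features must serve the whole dataset, where $(\log d)^{k-1}\ll m\ll(\log d)^k$, then the worst-case unexplained variance tends to exactly $1/(k+1)$. The main tool is a new variance inequality for functions whose gradients lie in a set of small Gaussian width.

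## 1 Introduction

Two properties are often wanted of a learned model:

- **Adversarial Robustness:** The prediction should barely move when every feature is perturbed by at most $\varepsilon$. Adversarial training [3] optimizes for this directly.
- **Concise Explanations:** A small number of features should account for each prediction.

Chalasani, Jha, Sadagopan and Wu [1] found that in logistic regression the first property brings the second. They explained this through the expected SGD update of a single weight, and asked for an analysis that covers hidden layers and connects to accuracy. Later theory treats more general 1-layer models [2], and shows that in a suitable limit adversarial training penalizes the gradient $\ell_1$-norm of 2-layer ReLU networks [4]. These results do not bound the number of features that a general robust model needs.

When features are correlated, counting large weights does not answer this question. A model that averages a thousand copies of one feature has no large weight, yet one feature explains it. We therefore count how many feature values must be *read* before the prediction is nearly determined. Our main finding is:

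> For Gaussian features with any covariance, $O(\log d)$ features per example explain the predictions of any $\ell_\infty$-robust model.

The closest earlier results assume either independence or a special model. For *independent* features, Friedgut's junta theorem [5] and its continuous versions by Austin [6] and Bouyrie [7] show that a bounded number of fixed features suffices. With correlated features that statement is false (Section 4). For arbitrary Gaussian correlations, De, Nadimpalli, O'Donnell and Servedio [8] sparsify the particular function $\max_i X_i$; see also [9]. Their error is relative to $\mathbb E\max_iX_i$, which can be of order $\sqrt{\log d}$. We treat every Lipschitz function, at the scale of the standard deviation of one feature.

### 1.1 Description of Results

Suppose each feature has variance at most 1, and an $\ell_\infty(\varepsilon)$-adversary can change the output by at most $\varepsilon$. An *aggregate* explanation is one set of $m$ features used for all examples. A *sequential* explanation reads $m$ features, choosing each from the values already seen. It is a path in a decision tree, as in [10]. We determine the limit, as $d\to\infty$, of the worst-case variance that each kind leaves unexplained:

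| Number of features | Aggregate | Sequential |
|---|---|---|
| $1\ll m\ll\log d$ | $1/2$ | $1/2$ |
| $\log d\ll m\ll(\log d)^2$ | $1/3$ | $0$ |
| $(\log d)^{k-1}\ll m\ll(\log d)^k$, $k\ge2$ | $1/(k+1)$ | $0$ |

Both columns are attained by sampling features according to a gradient version of the Feature Impact of [1]. The only difference is whether the impact is recomputed after each feature is read.

Our contributions are:

- A proof that $O(\log d)$ sequentially sampled features explain any robust model (Theorem 3.1), and the resulting link between adversarial loss and natural accuracy (Corollary 3.1).
- The variance inequality behind this result (Proposition 3.2), and the inequality for tensors on which it rests (Proposition 3.1).
- Synthetic datasets showing that these bounds are optimal in $d$ (Theorem 4.1), and the exact limits for aggregate explanations (Theorem 5.1).

## 2 Background, Definitions and Notation

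### 2.1 Data and Robust Models

The feature vector $X\in\mathbb R^d$, $d\ge2$, is Gaussian with $\operatorname{Var}X_i\le1$. Its covariance is otherwise arbitrary and may be singular. We write $X=\mu+AZ$, where $Z$ is a standard Gaussian vector in $\mathbb R^N$ and the rows $v_i$ of $A$ have Euclidean norm $|v_i|\le1$.

A model $F:\mathbb R^d\to\mathbb R$ is **robust** if it is $C^1$ and $\|\nabla F(x)\|_1\le1$ for all $x$. Models that merely have small adversarial loss are treated in Section 3.3. For a robust $F$, the function $\varphi(z)=F(\mu+Az)$ satisfies

$$\nabla\varphi=\sum_i\partial_iF\;v_i\ \in\ \operatorname{conv}\{\pm v_1,\dots,\pm v_d\}.\tag{1}$$

### 2.2 Explanations from Feature Impact

The **transcript** $\mathcal T_t$ records the features read in the first $t$ steps and their values. The **conditional Feature Impact** of feature $i$ is

$$FI_i(t)=\mathbb E\big[\,|\partial_iF(X)|\ \big|\ \mathcal T_t\big].$$

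This differs from the Feature Impact of [1] in using the partial derivative in place of Integrated Gradients. Note that $\sum_iFI_i(t)\le1$.

At step $t+1$ the **sequential rule** reads feature $i$ with probability $FI_i(t)$, and reads nothing with the remaining probability. To carry out a step, draw $X'$ from the conditional law of $X$ and pick $i$ with probability $|\partial_iF(X')|$. The **aggregate rule** uses $FI_i(0)$ at every step.

### 2.3 Gaussian Preliminaries

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{L^q}$ for $L^q$-norms. The following facts are standard; see [11] for the first two.

**(G1) Hermite expansion.** For Lipschitz $\varphi$, let $T_j=\mathbb E\nabla^j\varphi(Z)$, with derivatives in the weak sense. Let $T_j[v]$ be this symmetric tensor contracted with $v$. Then

$$\operatorname{Var}\varphi=\sum_{j\ge1}\frac{\|T_j\|^2}{j!},\qquad \mathbb E\langle v,\nabla\varphi\rangle^2=\sum_{j\ge1}\frac{\|T_j[v]\|^2}{(j-1)!}.$$

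So the degrees above $k$ carry variance at most $\mathbb E|\nabla\varphi|^2/(k+1)$. The case $k=0$ is the Poincaré inequality.

**(G2) Hypercontractivity.** A polynomial $\psi(Z)$ of degree at most $j$ satisfies $\|\psi\|_{L^q}\le q^{j/2}\|\psi\|_{L^2}$ for $q\ge2$.

**(G3) Width.** A *body* is a compact convex set $K=-K$, possibly with empty interior. Its width is $\mathbb E\max_{v\in K}\langle v,Z\rangle$. Linear contractions do not increase width. The body in (1) has width at most $\sqrt{2\log2d}$.

**(G4) Adaptive queries.** Suppose linear functionals of $Z$ are queried adaptively, possibly with independent randomness, and $\Pi$ projects onto their span. Given that randomness and the answers, $Z$ has the law of $\Pi Z+(I-\Pi)\zeta$, where $\zeta$ is a fresh standard Gaussian vector.

### 2.4 Tensors

A **$k$-input tensor** is an element $T$ of $(\mathbb R^N)^{\otimes(k+1)}$, with an output mode $0$ and input modes $1,\dots,k$. It defines a multilinear map $T(z_1,\dots,z_k)\in\mathbb R^N$. Its flattening $T_{(a)}$ is the $N\times N^k$ matrix whose rows are indexed by mode $a$.

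Let $z_0,\dots,z_k$ be independent standard Gaussian vectors. Let $\nabla_aT$ be the random vector obtained by contracting each mode $b\ne a$ with $z_b$. For $\omega>0$ define

$$\Delta_\omega(T)=\sum_{a=1}^k\ \inf_K\ \mathbb E\operatorname{dist}(\nabla_aT,K)^2,$$

where $K$ ranges over bodies of width at most $\omega$.

## 3 Analysis of Sequential Explanations

We show that while much variance remains, the next feature removes an expected amount of order at least $1/\log d$ from the remaining squared gradient. Building a decision tree by repeatedly reading an influential variable is a familiar scheme [12]. The difficulty is the bound $1/\log d$: a direct use of hypercontractivity gives only $(\log d)^{-k}$, with $k$ growing as the target error shrinks.

### 3.1 Functions with Gradients of Small Width

The following proposition is the core of the argument. Its proof is in Appendix A.

**Proposition 3.1 (Tensor inequality)** *There are nondecreasing constants $c_k=\exp(O(k^2\log2k))$ with the following property. If $\omega,\theta>0$ and $T$ is a $k$-input tensor, $k\ge1$, with $\|T_{(a)}\|_{op}\le\theta$ for $a=1,\dots,k$, then*

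$$\|T\|^2\le c_k^2\,\big(\Delta_\omega(T)+\omega\theta\big).$$

The point is that $\omega$ appears to the first power for every $k$. Applying the inequality to Hermite tensors gives the next result, proved in Appendix B. It relates Eldan's gradient complexity [13] to the matrix $\mathbb E[\nabla\varphi\nabla\varphi^\top]$ used in active subspace methods [14].

**Proposition 3.2 (Variance inequality)** *For each $\delta\in(0,1)$ there is $\beta(\delta)=\exp(-O(\delta^{-3}\log(2/\delta)))$ with the following property. Let $\varphi$ be $C^1$, with all its gradients in a body that lies in the unit ball and has width at most $\omega$, where $\omega\ge1$. Then*

$$\big\|\mathbb E[\nabla\varphi\nabla\varphi^\top]\big\|_{op}\le\frac{\beta(\delta)^2}{\omega^2}\quad\Longrightarrow\quad\operatorname{Var}\varphi(Z)\le\delta.$$

### 3.2 Logarithmically Many Features Suffice

**Theorem 3.1 (Sequential explanations)** *For each $\delta\in(0,1)$ there is $C_\delta=\exp(O(\delta^{-3}\log(2/\delta)))$ such that for every $X$ as in Section 2.1 and every robust $F$, the sequential rule satisfies*

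$$\mathbb E\operatorname{Var}\big(F(X)\mid\mathcal T_m\big)\le\delta+\frac{C_\delta\log d}{m}\qquad(m\ge1).$$

**Proof:** Put $\omega=\sqrt{2\log2d}$ and $\lambda=\beta(\delta)^2/\omega^2$. Condition on $\mathcal T_t$, and let $\Pi$ project onto the span of the $v_i$ read so far. By (G4), $F(X)$ is distributed as $\varphi_t(\zeta)=\varphi(\Pi Z+(I-\Pi)\zeta)$. Its gradient is $\sum_i\partial_iF\,v_i'$, where $v_i'=(I-\Pi)v_i$. Set

$$H=\mathbb E_\zeta[\nabla\varphi_t\nabla\varphi_t^\top],\qquad\Phi_t=\operatorname{Tr}H=\mathbb E\big[|(I-\Pi)\nabla\varphi(Z)|^2\mid\mathcal T_t\big]\in[0,1].$$

Reading feature $i$ adds the direction of $v_i'$ to the range of $\Pi$. Since $|v_i'|\le1$,

$$\mathbb E[\Phi_t-\Phi_{t+1}\mid\mathcal T_t]\ge\sum_iFI_i(t)\,\langle v_i',Hv_i'\rangle.\tag{2}$$

Let $P$ project onto the eigenvectors of $H$ with eigenvalue above $\lambda$. Let $\tilde\varphi$ be $\varphi_t$ averaged over the component $P\zeta$. The gradients of $\tilde\varphi$ lie in the image of the body (1) under the contraction $(I-P)(I-\Pi)$. By Jensen's inequality,

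$$\mathbb E[\nabla\tilde\varphi\nabla\tilde\varphi^\top]\preceq(I-P)H(I-P)\preceq\lambda I.$$

Proposition 3.2 therefore gives $\operatorname{Var}\tilde\varphi\le\delta$. Next use the Poincaré inequality in the component $P\zeta$, then Cauchy–Schwarz with $\|\nabla F\|_1\le1$, and then $P\preceq H/\lambda$:

$$\operatorname{Var}\varphi_t-\delta\le\mathbb E_\zeta|P\nabla\varphi_t|^2\le\sum_iFI_i(t)\,|Pv_i'|^2\le\frac1\lambda\sum_iFI_i(t)\,\langle v_i',Hv_i'\rangle.$$

Together with (2), this gives

$$\mathbb E\operatorname{Var}(F(X)\mid\mathcal T_t)\le\delta+\lambda^{-1}\,\mathbb E[\Phi_t-\Phi_{t+1}].$$

The left side is nonincreasing in $t$. Averaging over $0\le t<m$ bounds its value at $m$ by $\delta+1/(\lambda m)$. Take $C_\delta=4/\beta(\delta)^2$. □

### 3.3 Implications of the Sequential Bound

**(1). Adversarial loss bounds the natural loss of a concise predictor.** No smoothness of the trained model is needed, and the label $y\in\{\pm1\}$ may depend on $X$ in any way.

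**Corollary 3.1** *Let $\varepsilon,\gamma\in(0,1]$ and $B\ge1$. Let $f:\mathbb R^d\to[-B,B]$ be Borel, and let $\ell$ be a nonincreasing 1-Lipschitz loss, such as the logistic loss. There is a predictor $\hat f\in[-B,B]$ that reads at most $C\log d$ features sequentially, where $C$ depends only on $\gamma\varepsilon/B$, and satisfies*

$$\mathbb E\,\ell(y\hat f)\le\mathbb E\sup_{\|e\|_\infty\le\varepsilon}\ell\big(yf(X+e)\big)+\gamma.$$

*In particular, if some classifier has adversarial error $\eta$, then a randomized classifier reading $O_{\varepsilon,\gamma}(\log d)$ features has natural error at most $\eta+\gamma$.*

**Proof:** Let $f_-(x)$ and $f_+(x)$ be the infimum and supremum of $f$ on the $\ell_\infty$-ball of radius $\varepsilon$ around $x$. Define

$$F_0(x)=\sup_{x'}\Big[f_-(x')-\frac B\varepsilon\|x-x'\|_\infty\Big].$$

This function is $B/\varepsilon$-Lipschitz, and $F_0\ge f_-$. Also $F_0\le f_+$. Indeed, if $\|x-x'\|_\infty\le2\varepsilon$ then $f_-(x')\le f(\frac{x+x'}2)\le f_+(x)$, and otherwise the bracket is below $-B$. Hence $\ell(yF_0(X))$ is at most the adversarial loss of $f$ at $(X,y)$.

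Mollify $F_0$ to a smooth $F_1$ within $\gamma/2$ of it. Apply Theorem 3.1 to $\varepsilon F_1/B$, with $\delta=(\gamma\varepsilon/B)^2/8$ and $m\ge C_\delta\log d/\delta$. Then $\hat f=\mathbb E[F_1(X)\mid\mathcal T_m]$ is within $\gamma/2$ of $F_1(X)$ in $L^2$. For classifiers, take $B=1$ and $\ell(u)=(1-u)/2$, and output $+1$ with probability $(1+\hat f)/2$. □

**(2). The explanations are faithful and cheap.** Let $S$ be the set of features read. By (G4), the law of $X$ given the transcript is its ordinary conditional law given the values $X_S$. So the values account for the prediction, and no further information is hidden in the choice of $S$. Finding $S$ takes $m$ gradient evaluations.

**(3). Categorical columns can be added.** Suppose that, given the categorical columns, the numerical ones are Gaussian with variances at most 1. The mean and covariance may depend arbitrarily on the categories. After the categorical columns are read, Theorem 3.1 applies with the same constant.

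**(4). The $\ell_\infty$-norm matters.** The model $d^{-1/2}\sum_iX_i$ is 1-Lipschitz in $\ell_2$. On independent standard features, reading any $m$ of them leaves variance $1-m/d$.

## 4 Lower Bounds on Synthetic Datasets

### 4.1 A Gaussian Dataset

**Theorem 4.1 (Lower bounds)** *Fix $k\ge1$ and $\gamma\in(0,1)$, and let $d\to\infty$. There are Gaussian features of variance 1 and a robust model for which every fixed set of $o((\log d)^k)$ features leaves unexplained variance at least $(1-\gamma)^2/(k+1)-o(1)$. For $k=1$, the same holds for every sequential procedure that reads $o(\log d)$ features.*

**Proof:** *The features.* Let $Z=(W,x)$ be standard Gaussian, with $W\in(\mathbb R^r)^{\otimes k}$ and $x=(x_1,\dots,x_k)\in\mathbb R^{kr}$. Let $\|W\|_{inj}$ be the maximum of $\langle W,u_1\otimes\dots\otimes u_k\rangle$ over unit vectors, and set $\|Z\|_*^2=\|W\|_{inj}^2+|x|^2$.

The rows of $A$ are the unit vectors $(a\,u_1\otimes\dots\otimes u_k,\ a'u)$. Here $(a,a')$, each $u_j$, and $u$ range over $\gamma/(k+1)$-nets of the unit spheres of $\mathbb R^2$, $\mathbb R^r$ and $\mathbb R^{kr}$. Replacing one factor at a time by a net point shows that

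$$\|Az\|_\infty\ge(1-\gamma)\|z\|_*\quad\text{for all }z.\tag{3}$$

There are at most $e^{Cr}$ rows, with $C=C(k,\gamma)$. Take $r=\lfloor\log d/C\rfloor$ and repeat rows to obtain $d$ features $X=AZ$.

*The model.* Put $\hat x_j=x_j/|x_j|$ and $\psi(Z)=\langle W,\hat x_1\otimes\dots\otimes\hat x_k\rangle$, a standard Gaussian variable. Let $g_j\in\mathbb R^r$ be $W$ contracted with all $\hat x_l$, $l\ne j$. It is a standard Gaussian vector. Let $\Omega$ be the set on which

$$|x_j|,|g_j|\in[\sqrt r-\log r,\ \sqrt r+\log r]\ \text{ for all }j,\qquad|\psi|\le\log r,\qquad\|W\|_{inj}\le C'\sqrt r.$$

For large $C'$ this set has probability $1-o(1)$. For the last condition, use (3) and a union bound over the features.

We claim that for $z,z'\in\Omega$,

$$|\psi(z')-\psi(z)|\le\big(\sqrt{k+1}+o(1)\big)\|z'-z\|_*.\tag{4}$$

This is immediate if $|x'-x|\ge2\log r$. Otherwise put $e_j=\hat x_j'-\hat x_j$, so that $|e_j|\le|x_j'-x_j|/\sqrt{|x_j||x_j'|}$. Expanding,

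$$\psi(z')-\psi(z)=\langle W'-W,\hat x_1'\otimes\dots\otimes\hat x_k'\rangle+\sum_j\langle g_j,e_j\rangle+(\text{terms with at least two }e_j).$$

The three parts are bounded in absolute value by $\|W'-W\|_{inj}$, by $(\sqrt k+o(1))|x'-x|$, and by $O(\log r/\sqrt r)\,|x'-x|$. Cauchy–Schwarz gives (4).

By (3), (4) and McShane's extension theorem, the map $Az\mapsto\psi(z)$ extends from $A\Omega$ to $\mathbb R^d$ with $\ell_\infty$-Lipschitz constant $L=(\sqrt{k+1}+o(1))/(1-\gamma)$. Mollify the extension with uniform error $o(1)$ and call it $F$. Then $F(X)-\psi(Z)\to0$ in probability. Gaussian concentration bounds the fourth moments, so the convergence also holds in $L^2$. Our robust model is $F/L$, and it remains to show that $\psi$ keeps variance $1-o(1)$.

*Fixed sets.* Any $m$ features are functions of $x$ and $\Pi W$, for a projection $\Pi$ of rank at most $m$. The second-moment matrix of $\hat x_1\otimes\dots\otimes\hat x_k$ is $r^{-k}I$. Hence

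$$\mathbb E\operatorname{Var}(\psi\mid x,\Pi W)=1-\mathbb E|\Pi(\hat x_1\otimes\dots\otimes\hat x_k)|^2\ge1-m/r^k.$$

*Sequential procedures.* For $k=1$, $\psi$ is within $o(1)$ in $L^2$ of $\langle W,x\rangle/\sqrt r=Z^\top MZ$. Here $M$ is symmetric, $\|M\|^2=1/2$ and $\|M\|_{op}^2=1/(4r)$. By (G4), the conditional variance of this form after $m$ queries is at least $2\|(I-\Pi)M(I-\Pi)\|^2\ge1-m/r$. □

### 4.2 A Non-Gaussian Dataset

Some assumption on the data is necessary, and weak dependence is not enough. Let $\alpha_1,\dots,\alpha_n$ be independent uniform angles and $\alpha_0=0$. The $d=4n$ features are the real and imaginary parts of $e^{2\mathrm i\alpha_j}$ and $e^{\mathrm i(\alpha_j-\alpha_{j-1})}$. The label is $\operatorname{sgn}\cos\alpha_n$.

Suppose two examples are within $2\varepsilon\le1/5$ in $\ell_\infty$, and put $u_j=e^{\mathrm i(\alpha_j-\alpha_j')}$. Each $u_j$ is within $3\varepsilon$ of $1$ or $-1$, and within $3\varepsilon$ of $u_{j-1}$. Since $u_0=1$, we get $|u_n-1|\le3\varepsilon$. So the examples with $\cos\alpha_n>2\varepsilon$ are more than $2\varepsilon$ away from those with $\cos\alpha_n<-2\varepsilon$, and some classifier has adversarial error at most $2\varepsilon$.

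However, a procedure that reads fewer than $d/4$ features misses both parts of some $e^{\mathrm i(\alpha_j-\alpha_{j-1})}$. For the first such $j$, adding $\pi$ to $\alpha_j,\dots,\alpha_n$ preserves the distribution and the transcript, and flips the label. The procedure therefore has error $1/2$.

## 5 Aggregate Explanations Over a Dataset

The lower bound for fixed sets is exact, and the aggregate rule attains it. Let $V(d,m)$ be the supremum, over all $X$ and all robust $F$, of $\min_{|S|\le m}\mathbb E\operatorname{Var}(F(X)\mid X_S)$.

**Theorem 5.1 (Aggregate explanations)** *For every $k\ge1$, the set $S$ drawn in $m$ steps of the aggregate rule satisfies*

$$\mathbb E\operatorname{Var}(F(X)\mid X_S)\le\frac1{k+1}+\frac1d+e\sqrt{\frac{(4+4\log d)^{k-1}}m}.$$

*Consequently $V(d,m)\to1/(k+1)$ whenever $(\log d)^{k-1}\ll m\ll(\log d)^k$.*

**Proof:** Let $\Pi$ project onto the span of the $v_i$ drawn in the first $t$ steps. Let $R_t$ be the part of $(I-\Pi)\nabla\varphi$ of Hermite degree at most $k-1$, and put $\rho_t=\|R_t\|_{L^2}^2\le1$.

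Expand $\varphi$ in a Hermite basis adapted to $\Pi$. The unexplained variance is the mass of the terms that involve a coordinate outside the range of $\Pi$. Those of degree above $k$ contribute at most $1/(k+1)$ by (G1). The others contribute at most $\rho_t$.

Put $\psi_i=\langle v_i,R_t\rangle$ and $\sigma_i=\|\psi_i\|_{L^2}\le1$. Let $q=2+2\log d$ and $\tau=e(2q)^{(k-1)/2}$. By (G2) and $q\le2^{q-1}$,

$$\mathbb E\big[|\psi_i|\,\mathbf 1\{|\psi_i|>\tau\sigma_i\}\big]\le q^{(k-1)q/2}\,\tau^{1-q}\le e^{1-q}\le d^{-2}.$$

Since $R_t$ is an orthogonal projection of $\nabla\varphi$, equation (1) gives

$$\rho_t=\mathbb E\langle\nabla\varphi,R_t\rangle=\sum_i\mathbb E[\partial_iF\,\psi_i]\le\frac1d+\tau\sum_iFI_i(0)\,\sigma_i\le\frac1d+\tau\Big(\sum_iFI_i(0)\,\sigma_i^2\Big)^{1/2}.$$

Drawing feature $i$ lowers $\rho_t$ by at least $\sigma_i^2$. Hence $\mathbb E\rho_t\le1/d+\tau(\mathbb E\rho_t-\mathbb E\rho_{t+1})^{1/2}$. Averaging over $t<m$ and using concavity gives $\mathbb E\rho_m\le1/d+\tau/\sqrt m$. The limit of $V(d,m)$ follows from this and Theorem 4.1, since $\gamma$ there is arbitrary. □

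## 6 Conclusion and Future Work

On Gaussian data, concise explanations follow from $\ell_\infty$-robustness alone, whatever the architecture, training procedure or correlations. The two kinds of attribution distinguished in [1], per-example and aggregate, have very different costs. For a small fixed error $\delta$, the first needs $\Theta(\log d)$ features in the worst case and the second needs $(\log d)^{1/\delta+O(1)}$.

The results are optimal in $d$, but our constant $C_\delta$ is large and we do not know its true order. We also do not know whether Theorem 3.1 extends to strongly log-concave data. Section 4.2 shows that it does not extend to all weakly dependent data.

## Appendix A  Proof of Proposition 3.1

We use induction on $k$. The inequality for fewer inputs lets us evaluate one gradient of $T$ with few linear queries. From this single value we then recover a low-dimensional subspace that captures a fixed fraction of $T$.

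Degree reduction through derivatives was used for parity decision trees in [15], where each degree costs another logarithmic factor. Needing only one gradient value is what avoids that loss here. That step is modelled on the classical fact that a gradient map of low rank is constant along affine subspaces [16]. In place of a tangent space we use the Jacobian of a convex projection, whose trace is the "degrees of freedom" of [17].

**Lemma A.1 (Properties of $\Delta_\omega$)**

1. *Applying symmetric linear contractions to the input modes does not increase $\Delta_\omega$.*
2. *Let $T'$ be $T$ with one mode contracted against a standard Gaussian vector. If that mode is the output, declare one of the inputs to be the new output. Then $\mathbb E\Delta_\omega(T')\le\Delta_\omega(T)$.*

**Proof:** For 1, apply $Q$ to mode $b$. Then $\nabla_bT$ becomes $Q\nabla_bT$, and we replace $K$ by $QK$, using (G3). For $a\ne b$, the argument $z_b$ of $\nabla_aT$ becomes $Qz_b$. This is a conditional expectation of the standard Gaussian vector $Qz_b+(I-Q^2)^{1/2}z_b'$, where $z_b'$ is an independent copy. Since $\nabla_aT$ is linear in $z_b$ and $\operatorname{dist}(\cdot,K)^2$ is convex, Jensen's inequality applies.

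Part 2 follows from $\mathbb E\inf\le\inf\mathbb E$ and dropping one term of the sum. □

**An approximate evaluator.** Fix $\tau>0$, and let $U$ be a $j$-input tensor. For each input mode $a$ define

$$Q_a=h\big(U_{(a)}U_{(a)}^\top\big),\qquad h(s)=\min(1,\tau/\sqrt s),\quad h(0)=1,$$

acting on mode $a$. Then $Q_aU$ is $U$ with the singular values of $U_{(a)}$ clipped at $\tau$, and $I-Q_a$ has rank at most $\|U\|^2/\tau^2$. With $U^a=Q_1\cdots Q_{a-1}(I-Q_a)U$ we have

$$U=\sum_{a=1}^jU^a+Q_1\cdots Q_jU.\tag{5}$$

Let $z=(z_1,\dots,z_j)$ be standard Gaussian, and let $z_{-a}$ omit $z_a$. Write $U^a[z_a]$ for $U^a$ with mode $a$ contracted against $z_a$. Define $\mathcal A(U,z)=U$ if $j=0$, and otherwise

$$\mathcal A(U,z)=\sum_{a=1}^j\mathcal A\big(U^a[z_a],\,z_{-a}\big).$$

Since $h$ is Lipschitz, $\mathcal A$ is locally Lipschitz, with derivatives of polynomial growth.

**Lemma A.2 (Properties of the evaluator)** *Let $b_j=3^j(j!)^2$ and $c_0=1$.*

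1. *$\|\mathcal A(U,z)-\mathcal A(U',z)\|_{L^2}\le b_j\|U-U'\|$.*
2. *$\mathcal A(U,z)$ can be computed by adaptive linear queries, each to a single $z_a$. Their expected number is at most $b_j\|U\|^2/\tau^2$.*
3. *If Proposition 3.1 holds for up to $j$ inputs, then $\|\mathcal A(U,z)-U(z)\|_{L^2}\le b_jc_j(\Delta_\omega(U)+\omega\tau)^{1/2}$.*

**Proof:** All three claims are trivial for $j=0$. In the inductive step we treat the $a$'th summand conditionally on $z_a$. Contraction against $z_a$ preserves the squared Frobenius norm in expectation.

For 1, clipping is the Frobenius projection onto an operator-norm ball, so $\|Q_aU-Q_a'U'\|\le\|U-U'\|$. Hence $\|(Q_a-Q_a')U\|\le2\|U-U'\|$. Operators on different modes commute, so changing one factor at a time gives $\|U^a-U'^a\|\le(2j+1)\|U-U'\|$. Finally, $j(2j+1)b_{j-1}\le b_j$.

For 2, $U^a[z_a]$ depends only on $(I-Q_a)z_a$, which takes at most $\|U\|^2/\tau^2$ queries. Also $\|U^a\|\le\|U\|$, and $j(1+b_{j-1})\le b_j$.

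For 3, every input flattening of the last term of (5) has operator norm at most $\tau$. By Proposition 3.1 and Lemma A.1, that term has norm at most $c_j(\Delta_\omega(U)+\omega\tau)^{1/2}$. Lemma A.1 also gives $\mathbb E\Delta_\omega(U^a[z_a])\le\Delta_\omega(U)$. So the total constant is at most $c_j+jb_{j-1}c_{j-1}\le b_jc_j$. □

**Proof of Proposition 3.1:** Let $k\ge1$ and $T\ne0$, and assume the result for fewer inputs. Put

$$b=b_{k-1},\qquad\tau=2b^2\theta,\qquad\rho=(\Delta_\omega(T)+\omega\tau)^{1/2}.$$

Let $\xi$, $G$ and $z=(z_1,\dots,z_{k-1})$ be independent standard Gaussians. Let $U_\xi$ be $T$ with mode 0 contracted against $\xi$, and regard mode $k$ as its output. The vector $w=U_\xi(z)$ has the law of $\nabla_kT$. It equals $M\xi$ for a matrix $M=M(z)$ that is multilinear in $z$, and $\mathbb E|w|^2=\mathbb E\|M\|^2=\|T\|^2$.

Choose a body $K$ of width at most $\omega$ with $\mathbb E\operatorname{dist}(w,K)^2\le\rho^2$. Let $D$ be the nearest-point projection onto $K$, and set

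$$\hat w=\mathcal A(U_\xi,z),\qquad Y=\hat w+\tau G,\qquad\Gamma=\text{the Jacobian of }D\text{ at }Y.$$

The map $D$ is 1-Lipschitz and is the gradient of a convex function. So $\Gamma$ exists almost surely, is symmetric, and satisfies $0\preceq\Gamma\preceq I$. Integration by parts in $G$ gives

$$\mathbb E\operatorname{Tr}\Gamma=\tau^{-1}\,\mathbb E\langle G,D(Y)\rangle\le\omega/\tau.\tag{6}$$

*Step 1: $D(Y)$ is close to $w$.* Lemmas A.1 and A.2 give $\|\hat w-w\|_{L^2}\le bc_{k-1}\rho$. Let $w_0=D(w)$. The variational inequality for a convex projection gives

$$|D(Y)-w_0|^2\le\langle Y-w_0,D(Y)-w_0\rangle\le\tfrac12|\hat w-w_0|^2+\tfrac12|D(Y)-w_0|^2+\tau\langle G,D(Y)-w_0\rangle.$$

Since $G$ is independent of $w_0$, we get $\mathbb E|D(Y)-w_0|^2\le\mathbb E|\hat w-w_0|^2+2\tau\omega$. Together with $\|w-w_0\|_{L^2}\le\rho$, this yields

$$\|D(Y)-w\|_{L^2}\le(bc_{k-1}+4)\rho.\tag{7}$$

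*Step 2: a lower bound on $\Gamma M$.* Let $J$ be the Jacobian of $\hat w$ in $\xi$. The tensor $U_\xi$ is linear in $\xi$. So Lemma A.2(1) and Fatou's lemma give $\mathbb E\|J\|^2\le b^2\sum_l\|U_{e_l}\|^2=b^2\|T\|^2$, where $(e_l)$ is the standard basis.

Averaging over $G$ makes $D(\hat w+\tau G)$ a smooth function of $\hat w$, with Jacobian $\mathbb E_G\Gamma$. We may therefore integrate by parts in $\xi$:

$$\mathbb E\langle D(Y),M\xi\rangle=\mathbb E\langle\Gamma J,M\rangle=\mathbb E\langle J,\Gamma M\rangle\le b\,\|T\|\,\big(\mathbb E\|\Gamma M\|^2\big)^{1/2}.$$

By (7), the left side is at least $\|T\|^2-\|T\|(bc_{k-1}+4)\rho$. Thus

$$\|T\|\le(bc_{k-1}+4)\rho+b\,\big(\mathbb E\|\Gamma M\|^2\big)^{1/2}.\tag{8}$$

*Step 3: an upper bound on $\Gamma M$.* Let $n$ be the number of queries used to compute $\hat w$. By Lemma A.2(2), $\mathbb En\le b\|T\|^2/\tau^2$. Let $\Pi_a$ project onto the directions queried in $z_a$. Let $\mathcal G$ be generated by $\xi$, $G$ and the answers. The matrix $\Gamma$ is $\mathcal G$-measurable. By (G4), given $\mathcal G$ the residuals $(I-\Pi_a)z_a$ are independent standard Gaussians on their subspaces.

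Write $M=M^\circ+M'$, where $M^\circ$ is $M$ evaluated at the residuals. Every term in the multilinear expansion of $M'$ omits at least one residual. So, given $\mathcal G$, the matrices $M^\circ$ and $M'$ are orthogonal in $L^2$, and so are $\Gamma M^\circ$ and $\Gamma M'$. The bound on the flattenings gives

$$\mathbb E\big[\|M^\circ\|^2\mid\mathcal G\big]=\Big\|\prod_{a=1}^{k-1}(I-\Pi_a)\,T\Big\|^2\ge\|T\|^2-\sum_{a=1}^{k-1}\|\Pi_aT_{(a)}\|^2\ge\|T\|^2-\theta^2n.$$

Since $\mathbb E\|M\|^2=\|T\|^2$, it follows that $\mathbb E\|\Gamma M'\|^2\le\mathbb E\|M'\|^2\le\theta^2\,\mathbb En$. Moreover,

$$\mathbb E\big[\|\Gamma M^\circ\|^2\mid\mathcal G\big]\le\|\Gamma T_{(k)}\|^2\le\theta^2\operatorname{Tr}\Gamma.$$

Using (6), we conclude that

$$\mathbb E\|\Gamma M\|^2\le\theta^2\Big(\frac\omega\tau+\frac{b\|T\|^2}{\tau^2}\Big).\tag{9}$$

*Step 4: conclusion.* By (9) and $\tau=2b^2\theta$, the last term of (8) is at most $\rho+\|T\|/2$. Hence

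$$\|T\|\le2(bc_{k-1}+5)\rho\le17\,b^2c_{k-1}\big(\Delta_\omega(T)+\omega\theta\big)^{1/2}.$$

We may take $c_k=17b_{k-1}^2c_{k-1}$, which is $\exp(O(k^2\log2k))$. □

## Appendix B  Proof of Proposition 3.2

Let $K$ be the body containing the gradients. Put $k=\lceil2/\delta\rceil$ and $\lambda=\beta^2/\omega^2$, where $\beta$ is chosen below. By (G1), the degrees above $k$ contribute at most $\delta/2$ to the variance. Since $\sum_{j\ge1}1/j!<2$, it suffices to show that $\|T_j\|^2\le\delta/4$ for $1\le j\le k$.

By (G1) and the hypothesis, every flattening of $T_j$ has operator norm at most $\sqrt{(j-1)!\,\lambda}$. In particular, $\|T_1\|^2\le\beta^2$.

Now let $1\le l<k$, and regard $T_{l+1}$ as an $l$-input tensor. For $0<t\le k^{-1/2}$ define

$$u(z_1,\dots,z_l)=t^{-l}\,\mathbb E_{s,g}\Big[s_1\cdots s_l\ \nabla\varphi\Big(t\sum_as_az_a+\sqrt{1-lt^2}\,g\Big)\Big],$$

where the $s_a$ are independent uniform signs and $g$ is a standard Gaussian vector. Since $K$ is convex and symmetric, $u$ takes values in $t^{-l}K$.

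Let $u_p$ be the part of $\nabla\varphi$ of Hermite degree $p$, and put $\bar z=l^{-1/2}\sum_az_a$. Mehler's formula gives

$$\mathbb E_g\nabla\varphi\big(t\sqrt l\,\bar z+\sqrt{1-lt^2}\,g\big)=\sum_p(t\sqrt l)^p\,u_p(\bar z).$$

The signed average over $s$ is the orthogonal projection onto functions that are odd in every $z_a$. It annihilates the terms with $p<l$. It maps $u_l(\bar z)$ to its multilinear part, which is $l^{-l/2}T_{l+1}(z_1,\dots,z_l)$. The terms with $p>l$ have total $L^2$-norm at most $(t\sqrt l)^{l+1}$, because $|\nabla\varphi|\le1$. Therefore

$$\mathbb E\,|u-T_{l+1}(z_1,\dots,z_l)|^2\le t^2l^{l+1}.$$

As $T_{l+1}$ is symmetric, each $\nabla_aT_{l+1}$ has the law of $T_{l+1}(z_1,\dots,z_l)$. Hence $\Delta_{t^{-l}\omega}(T_{l+1})\le t^2l^{l+2}$. Proposition 3.1 now gives

$$\|T_{l+1}\|^2\le c_k^2\big(t^2k^{k+2}+t^{-k}k^k\beta\big).$$

Choose $t^2=\delta/(8c_k^2k^{k+2})$ and then $\beta=\delta t^k/(8c_k^2k^k)$. The right side equals $\delta/4$, and also $\beta^2\le\delta/4$. Finally, $\log(1/\beta)=O(k^3\log k)$. □
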